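# Certifiable perturbations of semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite program with a strictly complementary, nondegenerate solution keeps these properties under all perturbations of its data up to some radius $\rho$. This paper determines how much of that radius can be certified efficiently, when the solution is given and the constraint map and solution are scaled to have norm at most one. The Kantorovich radius of Nayakkankuppam and Overton can be $O(\rho^6)$. We show that $\rho^3$ can be certified in polynomial time, up to a factor polynomial in the matrix order. Unless P = NP, no smaller exponent is possible, even for programs with $2\times2$ blocks. If time polynomial in $1/\rho$ is allowed, the best exponent (again unless P = NP) is 1 for linear programs, 2 under any fixed bound $k\ge2$ on the block size, and 3 in general. We also show that $\rho$ is NP-hard to approximate within exponential factors.

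**Key words.** semidefinite programming – perturbation theory – distance to degeneracy – hardness of approximation

## 1. Introduction and notation

We ask how far the data of a semidefinite program (SDP) can be moved before its solution ceases to be strictly complementary and nondegenerate. Nayakkankuppam and Overton [14] gave an explicit safe distance. Our purpose is to determine how much larger a distance any efficient computation can guarantee.

Let $\mathcal S^n$ be the symmetric matrices of order $n$, with $X\bullet Z=\operatorname{tr}XZ$. Let $\mathcal B\subseteq\mathcal S^n$ consist of the matrices with a prescribed block diagonal structure. A single block gives $\mathcal B=\mathcal S^n$, and blocks of size one give linear programming (LP). The data $d=[\mathbf A,b,C]$, where $\mathbf AX=(A_i\bullet X)_{i=1}^m$, $m\ge1$ and $A_i,C\in\mathcal B$, define the programs

$$\min\{C\bullet X:\ \mathbf AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ \mathbf A^Ty+Z=C,\ Z\succeq0\},$$

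with $X,Z\in\mathcal B$. For $u=(X,y,Z)$, put $Lu=(\mathbf AX,\ \mathbf A^Ty+Z)$.

For a matrix or linear map, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. A vector, or a tuple such as $u$, carries the Euclidean norm of all its entries. Data are measured by $\|d\|=\|\mathbf A\|+\|(b,C)\|$.

**Definition 1.** *A triple $u$ is complementary if $X,Z\succeq0$ and $X\bullet Z=0$, and strictly complementary if also $X+Z\succ0$. It is a solution of $d$ if it is complementary and $Lu=(b,C)$. A strictly complementary solution is nondegenerate if $L$ is injective on*

$$\mathcal F(u)=\{(U,w,V)\in\mathcal B\times\mathbb R^m\times\mathcal B:\ UZ=0,\ VX=0\}.$$

*The data $d$ are regular if they have a strictly complementary, nondegenerate solution.*

The solution set is closed and convex, since $X\bullet Z=C\bullet X-b^Ty$ when $Lu=(b,C)$. Injectivity on $\mathcal F(u)$ restates the primal and dual nondegeneracy conditions of [1]. It makes the $A_i$ independent. It also yields the Slater conditions, because it provides primal and dual feasible directions that compress to the identity on the null spaces of $X$ and $Z$. Regularity is therefore equivalent to the three assumptions of [14].

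Regular data have a unique solution [1], which we write $u_0=(X_0,y_0,Z_0)$. They form an open set on which $u_0$ is continuous [14, Theorem 2 and Section 3.1].

**Definition 2.** *The radius of $d$ is $\rho(d)=\inf\{\|\Delta d\|:\ d+\Delta d\text{ is not regular}\}$.*

The function $\rho$ is 1-Lipschitz, and $\rho(d)\le\|\mathbf A\|$. Powers of $\rho$ are meaningful only after a scale is fixed. We call $d$ *normalized* if it is regular, $\|\mathbf A\|\le1$ and $\|u_0\|\le1$. Any regular program can be normalized by multiplying $\mathbf A$, $b$ and $C$ by positive scalars. Normalized data satisfy $\|L\|\le\sqrt2$, $\|C\|_F\le\sqrt2$ and $\rho\le1$.

**Definition 3.** *An estimator for a class of programs is an algorithm that receives normalized rational data $d$ in the class, together with the solution $u_0$, assumed rational, and returns a number $0<\hat\rho\le\rho(d)$. It has exponent $p$ if, for some constant $c$,*

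$$\hat\rho\ \ge\ \frac{\rho(d)^p}{c\,n^c}$$

*throughout the class. It is polynomial if its running time is polynomial in the input length. It is pseudopolynomial if that time is polynomial in the input length and $1/\rho(d)$.*

A smaller exponent gives a better guarantee. Assuming P $\ne$ NP, we prove that the least exponents are as follows.

| Block structure | Polynomial estimators | Pseudopolynomial estimators |
|---|:-:|:-:|
| Blocks of size 1 (LP) | 1 | 1 |
| Blocks of size at most $k$, for fixed $k\ge2$ | 3 | 2 |
| One block, or arbitrary blocks | 3 | 3 |

The first row is essentially known [4]. The last row is proved in Section 2 and the others in Section 3. By comparison, the radius given in [14] has no exponent below 6 (Corollary 2).

## 2. Permissible perturbations for SDP

### 2.1. An estimator with exponent three

We begin with two lemmas. The first reduces a lower bound on $\rho$ to an a priori estimate on solutions, so that neither existence nor nondegeneracy has to be checked.

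**Lemma 1.** *Let $d$ be regular, $\epsilon>\rho(d)$ and $R>\|u_0\|$. Then some $d'$ with $\|d'-d\|<\epsilon$ has a solution $u$ with $\|u\|\le R$ such that either $\|u\|=R$ or $X+Z$ is singular.*

*Proof.* Suppose not. Choose $\Delta d$ with $\|\Delta d\|<\epsilon$ and $d+\Delta d$ not regular. Let $t\in(0,1]$ be least such that $d'=d+t\Delta d$ is not regular. For $0\le s<t$, the solution of $d+s\Delta d$ is continuous in $s$ and never has norm $R$, so its norm stays below $R$. A limit point as $s\uparrow t$ solves $d'$.

The solution set of $d'$ is closed and convex. It meets the closed ball of radius $R$ and misses its boundary, so it is a compact subset of the open ball. Let $u$ be an extreme point. By supposition $u$ is strictly complementary. If $v\in\mathcal F(u)$ and $Lv=0$, where $L$ is formed from $d'$, then $u\pm\tau v$ solve $d'$ for small $\tau$, which forces $v=0$. Thus $d'$ is regular, a contradiction. □

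**Lemma 2.** *Let $u_0$ solve $d$ and let $u$ solve $d+\Delta d$. Suppose $\|\Delta d\|\le\epsilon$ and $R\ge\max(1,\|u_0\|,\|u\|)$. Then, with $L$ formed from $d$,*

$$\|L(u-u_0)\|\le\epsilon R,\qquad X\bullet Z_0+X_0\bullet Z\le2\epsilon R^2 .$$

*Proof.* The pair $(r,S)=L(u-u_0)$ equals $(\Delta b,\Delta C)-(\Delta\mathbf AX,\Delta\mathbf A^Ty)$, which gives the first bound. The second follows from

$$X\bullet Z_0+X_0\bullet Z=-(X-X_0)\bullet(Z-Z_0)=r^T(y-y_0)-S\bullet(X-X_0).\qquad\square$$

For normalized $d$, put $W=X_0+Z_0$ and $\mathcal F=\mathcal F(u_0)$. For $v=(U,w,V)\in\mathcal F$, let

$$|v|^2=\|W^{-1/2}(U+V)W^{-1/2}\|_F^2+\|w\|^2 .$$

Since $W\preceq I$, we have $\|v\|\le|v|$. Moreover, $u_0+v$ is strictly complementary whenever $|v|<1$. The next theorem uses the quantities

$$\delta_0=\lambda_{\min}(W),\qquad \nu=\min\{\|Lv\|:\ v\in\mathcal F,\ |v|=1\}.$$

We have $0<\nu\le\delta_0\le1$. For the middle inequality, take $U$ or $V$ to be $\delta_0zz^T$, where $z$ is a suitable unit eigenvector of $X_0$ or $Z_0$.

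**Theorem 1.** *For every block structure and all normalized $d$,*

$$\frac{\nu^3}{256}\ \le\ \frac{\delta_0\nu^2}{256}\ \le\ \rho(d)\ \le\ \sqrt{n+4}\;\nu . \tag{1}$$

*Consequently, there is a polynomial estimator with exponent 3.*

*Proof.* For the lower bound, suppose $\rho(d)<\epsilon:=\delta_0\nu^2/256$, and take $u$ from Lemma 1 with $R=2$. Partition matrices according to the ranges of $X_0$ (index 1) and $Z_0$ (index 2). By Lemma 2,

$$\|L(u-u_0)\|\le2\epsilon,\qquad \operatorname{tr}X_{22}+\operatorname{tr}Z_{11}\le8\epsilon/\delta_0 .$$

Let $\hat u$ be the orthogonal projection of $u$ on $\mathcal F$, which retains $X_{11}$, $y$ and $Z_{22}$. Since $X^2\preceq2X$,

$$\|X-\hat X\|_F^2=2\|X_{12}\|_F^2+\|X_{22}\|_F^2\le2\operatorname{tr}(X^2)_{22}\le4\operatorname{tr}X_{22},$$

and likewise for $Z$. Hence $\|u-\hat u\|^2\le32\epsilon/\delta_0=\nu^2/8$, and

$$\nu|\hat u-u_0|\le\|L(\hat u-u_0)\|\le2\epsilon+\sqrt2\,\|u-\hat u\|\le0.51\,\nu .$$

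It follows that $\|u\|\le1+0.51+1/\sqrt8<2$. It also follows that $X_{11}\succ0$ and $Z_{22}\succ0$, so $\operatorname{rank}X+\operatorname{rank}Z\ge n$ and $u$ is strictly complementary. This contradicts the choice of $u$.

For the upper bound, let $v=(U,w,V)$ attain $\nu$, and put $s=\|W^{-1/2}(U+V)W^{-1/2}\|$. If $s>0$, both triples $u_0\pm v/s$ are complementary, and at least one is not strictly so. That triple solves the program in which $(b,C)$ is changed by $\pm Lv/s$, which therefore is not regular. Thus $s\rho\le\nu$.

If $w\ne0$, put $S=\mathbf A^Tw+V$ and define

$$\Delta\mathbf AX=-(S\bullet X)\,w/\|w\|^2,\qquad \Delta b=\Delta\mathbf AX_0,\qquad\Delta C=\Delta\mathbf A^Ty_0 .$$

Then $u_0$ solves $d+\Delta d$, and it is degenerate because $(\mathbf A+\Delta\mathbf A)^Tw+V=0$. Since $\|S\|_F\le\nu$, we get $\|w\|\rho\le2\nu$. Combining the two bounds with $1\le ns^2+\|w\|^2$ proves (1).

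Finally, for rational input, $\mathcal F$ is a rational subspace, and $\|Lv\|^2$ and $|v|^2=\operatorname{tr}\big((W^{-1}(U+V))^2\big)+\|w\|^2$ are rational positive definite forms on it. Their least generalized eigenvalue $\nu^2$ can be found within a constant factor in polynomial time. □

The passage from a small duality gap to a small distance from $\mathcal F$ is the standard error bound argument under strict complementarity; see Sturm [17] and Ding and Udell [5].

### 2.2. The exponent cannot be lowered

Our lower bounds start from the problem of deciding whether a polytope lies inside a spectrahedron.

**Definition 4.** *A containment instance consists of rational linear maps $a:\mathbb R^N\to\mathbb R^\ell$ and $G:\mathbb R^N\to\mathcal S^h$, with $N\ge1$, and an integer $M\ge\max(2,\ell,h)$. We require that*

$$P=\{x:\ a_j(x)\le1,\ j=1,\dots,\ell\}$$

*be bounded, and that $\|a(x)\|\le M$ and $\|G(x)\|_F\le M$ on $P$. The instance is inner if $\lambda_{\max}(G(x))\le1-1/M$ everywhere on $P$. It is outer if $\lambda_{\max}(G(x))\ge1+1/M$ somewhere on $P$.*

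**Lemma 3.** *It is NP-hard to tell inner from outer instances under either of the following restrictions:*

*(i) $M$ is written in unary and $G(x)=\begin{bmatrix}0&Hx\\(Hx)^T&0\end{bmatrix}$ for a matrix $H$, so that $\lambda_{\max}(G(x))=\|Hx\|$;*

*(ii) $M$ is written in binary and $h=2$.*

These are versions of known results: see [2, 11] for (i) and [12, 15] for (ii). Appendix B proves them in the form needed here. The margin $1/M$ is small, and our task is to amplify it to the full gap in (1).

We build programs from a rational subspace $\mathcal N\subsetneq\mathcal B$ and a rational, diagonal, strictly complementary pair $X_0,Z_0$. Let the $A_i$ be a rational orthogonal basis of $\mathcal N^\perp$ with Frobenius norms in $[1/2,1]$, which is computable in polynomial time. Put $b=\mathbf AX_0$ and $C=Z_0$. Then $\|\mathbf A\|\le1$ and $u_0=(X_0,0,Z_0)$ is a solution. Three observations apply to any such program.

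**(a)** It is regular if $\mathcal N$ contains no nonzero matrix supported on the range of $X_0$, and $\mathcal N^\perp$ contains none supported on the range of $Z_0$.

**(b)** Suppose it is regular, and let $R\ge1$ and $\eta>0$. To prove $\rho\ge\eta/(2R^2)$, it suffices to show that every complementary triple $u$ satisfying

$$X=X_0+D+E\quad\text{for some }D\in\mathcal N,\ \|E\|_F\le\eta, \tag{2}$$

$$|(Z-Z_0)\bullet D'|\le\tfrac12\eta\|D'\|_F\quad\text{for all }D'\in\mathcal N, \tag{3}$$

$$X\bullet Z_0+X_0\bullet Z\le\eta,\qquad \|y\|\le2\|Z-Z_0\|_F+\eta \tag{4}$$

is strictly complementary and has norm less than $R$. Indeed, $u_0$ is such a triple, so Lemma 1 applies. If $\rho<\epsilon:=\eta/(2R^2)$, then by Lemma 2 the triple it provides satisfies (2)–(4).

**(c)** If $X\in X_0+\mathcal N$ and $(X,Z)$ is a complementary pair, then for a suitable $y$ the triple $(X,y,Z)$ solves $[\mathbf A,b,C+\Delta C]$, where $\Delta C$ is the orthogonal projection of $Z-Z_0$ on $\mathcal N$.

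Now fix a containment instance and rationals $0<\theta\le\delta\le1$. Let $n=2\ell+2h$, and split the indices into groups of sizes $\ell,h,h,\ell$. Put $\Lambda(x)=\operatorname{Diag}(a(x))$ and

$$X_0=\operatorname{Diag}(I,I,I,0),\qquad Z_0=\operatorname{Diag}(0,0,0,\delta I).$$

Let $\mathcal N$ consist of the matrices

$$D(x,Y)=\begin{bmatrix}-\Lambda(x)&0&0&\theta\Lambda(x)\\0&-G(x)&0&0\\0&0&-G(x)&0\\ \theta\Lambda(x)&0&0&Y\end{bmatrix}. \tag{5}$$

There are two versions. In the *single block version*, $\mathcal B=\mathcal S^n$ and $Y$ ranges over $\mathcal S^\ell$. In the *split version*, $Y$ is diagonal, and $\mathcal B$ has two blocks of size $h$ and $\ell$ blocks of size two. The $j$th of the latter joins the $j$th indices of the first and fourth groups.

After $Y$ is eliminated, the primal program minimizes

$$\delta\theta^2\sum_j\frac{a_j(x)^2}{1-a_j(x)}$$

over the interior of $P$, subject to $G(x)\preceq I$. The objective is a very weak barrier. A linear term of order $\delta\theta^2$ moves its minimizer to any given interior point of $P$, whereas breaking the barrier takes a perturbation of order $\theta$. Which scale determines $\rho$ depends on whether the constraint $G(x)\preceq I$ cuts $P$.

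**Lemma 4.** *In both versions the program defined by (5) is regular, and:*

*(i) for an inner instance, $\rho\ge\theta/(40000M^5)$;*

*(ii) for an outer instance, a change of $C$ alone, of Frobenius norm at most $4M^3\delta\theta^2$, makes the dual solution nonunique.*

*Proof.* If $D(x,Y)$ is supported on the first three groups, then $Y=0$ and $a(x)=0$. Since $P$ is bounded, $x=0$. Every matrix of $\mathcal B$ supported on the fourth group lies in $\mathcal N$. Regularity follows from (a).

To prove (i), apply (b) with $R=50M^2$ and $\eta=\theta/(8M)$. Write $D=D(x,Y)$ in (2). The first $\ell$ diagonal entries of $X$ are nonnegative, so $x\in(1+\eta)P$. Hence

$$\|a(x)\|\le2M,\qquad\|G(x)\|_F\le2M,\qquad I-G(x)\succeq\frac1{2M}I. \tag{6}$$

By (3), the fourth diagonal block of $Z$ satisfies $\|Z_{44}-\delta I\|_F\le\eta<\delta$, so $\operatorname{rank}Z\ge\ell$.

Suppose $Xz=0$ for a unit vector $z=(z_1,z_2,z_3,0)$. Then $\|(X_0+D)z\|\le\eta$, so

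$$\|(I-\Lambda(x))z_1\|\le\eta,\qquad\theta\|\Lambda(x)z_1\|\le\eta,\qquad\|(I-G(x))z_i\|\le\eta\quad(i=2,3).$$

These give $\|z_1\|\le2\eta/\theta\le1/4$ and $\|z_2\|,\|z_3\|\le2M\eta\le1/4$, which is impossible. Therefore $\operatorname{rank}X\ge n-\ell$, and $u$ is strictly complementary.

It remains to bound $u$. By (6), the diagonal entries of $X$ in the first three groups are at most $4M$. By (4), $\operatorname{tr}X_{44}\le1$, and the trace of $Z$ over the first three groups is at most 1. Thus $\operatorname{tr}X\le13M^2$, $\operatorname{tr}Z\le3M$ and $\|y\|\le9M$, so $\|u\|<R$.

To prove (ii), shrink a point of $P$ at which $\lambda_{\max}(G)\ge1+1/M$ towards the origin. This gives $\bar x$ with $\lambda_{\max}(G(\bar x))=1$ and $\alpha_j:=a_j(\bar x)\le M/(M+1)$. Let $z$ be a unit null vector of $I-G(\bar x)$, and put

$$t_j=\frac{\theta\alpha_j}{1-\alpha_j},\qquad\text{so that}\quad|t_j|\le\theta M .$$

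Let $X=X_0+D(\bar x,\operatorname{Diag}((1-\alpha_j)t_j^2))$. This matrix has the split block structure. For $0\le\mu\le1$, define $Z^\mu$ with the same structure, so that the $j$th blocks of size two in $X$ and $Z^\mu$ are

$$(1-\alpha_j)\begin{bmatrix}1&t_j\\t_j&t_j^2\end{bmatrix}\qquad\text{and}\qquad\delta\begin{bmatrix}t_j^2&-t_j\\-t_j&1\end{bmatrix}. \tag{7}$$

The remaining blocks of $Z^\mu$ are $\mu\delta\theta^2zz^T$ and $(1-\mu)\delta\theta^2zz^T$. Each pair $(X,Z^\mu)$ is complementary, and

$$(Z^\mu-Z_0)\bullet D(x,Y)=-\delta\sum_j(t_j^2+2\theta t_j)a_j(x)-\delta\theta^2z^TG(x)z .$$

The right side does not depend on $\mu$, and its absolute value is at most $4M^3\delta\theta^2\|D(x,Y)\|_F$. By (c), all these pairs solve a single perturbed program of the stated kind. □

To normalize the program, divide $b$ and $C$ by $n\le4M$. This divides $u_0$ by $n$ and multiplies $\rho$ by a factor between $1/n$ and 1. We make this change in every application below.

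**Theorem 2.** *Unless P = NP, no pseudopolynomial estimator for programs with a single block has exponent less than 3.*

*Proof.* Suppose one has exponent $p<3$; we may take $p\ge1$. Given an instance as in Lemma 3(i), form the single block version with $\delta=\theta=M^{-\kappa}$, where $\kappa$ is a fixed integer. By Lemma 4, the estimator returns

$$\hat\rho\le4M^3\theta^3\quad\text{for an outer instance},\qquad\hat\rho\ge M^{-c'}\theta^p\quad\text{for an inner instance},$$

where $c'$ does not depend on $\kappa$. Choose $\kappa$ with $\kappa(3-p)>c'+5$, so that the two ranges are disjoint.

For inner instances $1/\rho\le M^{\kappa+O(1)}$, so the estimator halts within a polynomial time bound. Run it for that long, and answer "inner" exactly when it has returned a value above $4M^3\theta^3$. This solves an NP-hard problem in polynomial time. □

The first corollary shows that much of the difficulty remains when all positive eigenvalues of the solution are equal.

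**Corollary 1.** *Consider normalized programs with a single block, or with blocks of size two.*

*(i) For every fixed positive integer $j$, it is NP-hard to approximate $\rho$ within a factor $2^{n^j}$, even when $u_0$ is given and $X_0+Z_0=I/n$.*

*(ii) Unless P = NP, the least exponent of a polynomial estimator on programs with $\delta_0\ge1/n$ is 2.*

*Proof.* Use Lemma 3(ii) and the appropriate version of (5), with $\delta=1$. The radius is at least $\theta M^{-O(1)}$ for inner instances and at most $4M^3\theta^2$ for outer ones. For (i), take $\theta=4^{-n^j}M^{-\kappa}$ with $\kappa$ a large constant; this number has polynomial length. For the lower bound in (ii), take $\theta=M^{-\kappa}$ and argue as in Theorem 2. The upper bound is given by $\delta_0\nu^2/256$ in (1). □

The same construction measures the loss in the Kantorovich approach. Let $J$ be the Jacobian at $u_0$ of the map $u\mapsto(Lu,\frac12(XZ+ZX))$. Put $\beta_0=\|J^{-1}\|$, and let $\beta_1\le\beta_0$ be the norm of $J^{-1}$ on vectors whose last component is zero. For changes in $b$ and $C$, the results of [14, Section 2] cover at most the range $\|(\Delta b,\Delta C)\|<1/(2\beta_0\beta_1)$.

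**Corollary 2.** *There is a family of normalized programs with $n=6$ along which $\rho\to0$ and $1/(\beta_0\beta_1)=O(\rho^6)$.*

*Proof.* Take the inner instance $N=h=1$, $a(x)=(x,-x)$, $G=0$, $M=2$, and let $\delta=\theta\to0$. By Lemma 4 and (1), $\rho$ is of order $\theta$.

Let $U=D(1,0)$, and let $V$ be $-\delta$ times the part of $U$ in positions $(1,4)$ and $(4,1)$ of (5). Then $UZ_0+Z_0U+X_0V+VX_0=0$. Choose $w$ so that $S=\mathbf A^Tw+V$ is the projection of $V$ on $\mathcal N$. From

$$|V\bullet D(x,Y)|=2\delta\theta^2|a(1)^Ta(x)|$$

we get $\|S\|_F\le2\theta^3\|U\|_F$. Since $J(U,w,V)=(0,S,0)$, it follows that $\beta_0\ge\beta_1\ge1/(2\theta^3)$. □

## 3. Small blocks and linear programs

We next ask whether a bound on the block size makes the radius easier to certify.

### 3.1. Blocks of bounded size

**Theorem 3.** *Fix $k\ge2$, and consider programs whose blocks have size at most $k$.*

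*(i) Unless P = NP, no polynomial estimator has exponent less than 3.*

*(ii) There is a pseudopolynomial estimator with exponent 2. It does not use $u_0$.*

*(iii) Unless P = NP, no pseudopolynomial estimator has exponent less than 2.*

*Proof of (i).* Repeat the proof of Theorem 2 with Lemma 3(ii) and the split version of (5). All blocks then have size two, and $\theta=M^{-\kappa}$ has polynomial length. □

*Proof of (ii).* The idea is to relax complementarity to a bound on the duality gap, and to search a grid for a null vector of $X+Z$. Write $f\lesssim g$ if $f\le cn^cg$ for an absolute constant $c$. Note that $m\le n^2$.

Fix a rational $\epsilon\in(0,1/2]$. By normalizing grid points, form a set $\mathcal Z$ of $O(n\epsilon^{-k})$ unit vectors $z$, each supported in one block and with $zz^T$ rational. Choose it so that every unit vector supported in one block is within $\epsilon$ of $\mathcal Z$.

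For an index $i\le m$ and a choice of sign, put $\xi=1+\operatorname{tr}X$ and $\zeta=2\pm my_i$. Consider the conditions

$$X\succeq0,\qquad Z\succeq0,\qquad\|u\|\le2/\epsilon,\qquad1+\|y\|\le\zeta, \tag{8}$$

$$\|\mathbf AX-b\|\le2\epsilon\xi,\qquad\|\mathbf A^Ty+Z-C\|_F\le2\epsilon\zeta,\qquad|C\bullet X-b^Ty|\le2\epsilon(\xi+\zeta), \tag{9}$$

together with one of

$$z^T(X+Z)z\le2\epsilon\quad\text{for a chosen }z\in\mathcal Z,\qquad\text{or}\qquad\xi+\zeta\ge\frac1{8\epsilon}. \tag{10}$$

This gives $2m(|\mathcal Z|+1)$ systems, each expressible as a rational linear matrix inequality in $u$. Conditions (8) and (9) imply $\|Z\|_F\le3\zeta$, and hence $\|u\|\le4(\xi+\zeta)$.

*Step 1. If $\rho(d)<\epsilon$, the solution set of some system contains a ball of radius $\gtrsim\epsilon$.*

Take $u$ from Lemma 1 with $R=1/\epsilon$, and choose $i$ and the sign so that $\pm y_i=\|y\|_\infty$. Then $\zeta\ge2+\|y\|$. Because $u$ solves a program within $\epsilon$ of $d$, (9) holds with $\epsilon$ in place of $2\epsilon$.

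If $\|u\|=R$, then $\xi+\zeta\ge1/(4\epsilon)$. Otherwise $X+Z$ has a unit null vector supported in one block, and a nearest $z\in\mathcal Z$ satisfies $z^T(X+Z)z\le R\epsilon^2=\epsilon$. So for one system, all the scalar inequalities hold with slack at least $\epsilon/2$. Their Lipschitz constants are $\lesssim1$. Adding a small multiple of $I$ to $X$ and $Z$ gives the center of the required ball.

*Step 2. If some system has a solution $u$, then $\rho(d)\lesssim\sqrt\epsilon$.*

Since $\rho\le1$, we may assume $\epsilon\le1/(400n)$. Let $r=\mathbf AX-b$ and $S=\mathbf A^Ty+Z-C$. Then

$$X\bullet Z=S\bullet X-r^Ty+C\bullet X-b^Ty\le8\epsilon\xi\zeta .$$

Apply Lemma 5 (Appendix A) to $X/\xi$ and $Z/(3\zeta)$ with $\eta=2\sqrt\epsilon$, taking $z=0$ in the second case of (10). After undoing the scaling, we obtain a complementary triple $u'=(X',y,Z')$ with

$$(X'+Z')z=0,\qquad\|X'-X\|_F\le10\sqrt\epsilon\,\xi,\qquad\|Z'-Z\|_F\le30\sqrt\epsilon\,\zeta .$$

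From $\xi\le\sqrt n(1+\|X\|_F)$ and the bound on $\epsilon$, we get $\xi\lesssim1+\|X'\|_F$. Also $\zeta\lesssim1+\|y\|$. By (9) and Lemma 6, $u'$ therefore solves some $d'$ with $\|d'-d\|\lesssim\sqrt\epsilon$.

If $d'$ is not regular we are done, and this always happens in the first case of (10). In the remaining case, Lemma 7 gives

$$1/\epsilon\lesssim1+\|X'\|_F+\|y\|\lesssim\|d'\|^2/\rho(d')^2 .$$

Since $\|d'\|\lesssim1$, we obtain $\rho(d')\lesssim\sqrt\epsilon$. Step 2 follows because $\rho$ is 1-Lipschitz.

*Step 3. The algorithm.*

The ellipsoid method [9] finds a solution of any one system in polynomial time, provided its solution set contains a ball of the radius in Step 1. Run it on all the systems for $\epsilon=1/2,1/4,\dots$, and return the first $\epsilon$ for which it finds nothing. Step 1 gives $\epsilon\le\rho$. Step 2, applied to the preceding round, gives $\rho^2\lesssim\epsilon$; this is trivial if there was no preceding round. The total time is polynomial in the input length and $1/\rho$. □

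*Proof of (iii).* Take an instance as in Lemma 3(i). The block $I-G(x)$ is too large, so we compute $\|Hx\|^2$ with blocks of size two. For a rational $0<\theta\le1$, let $X_0+D(x,\phi,\psi)$ have the blocks

$$\begin{bmatrix}1-a_j(x)&\theta a_j(x)\\ \theta a_j(x)&\phi_j\end{bmatrix}\ \ (j\le\ell),\qquad\begin{bmatrix}1&\theta(Hx)_i\\ \theta(Hx)_i&\psi_i\end{bmatrix}\ \ (i\le h-1), \tag{11}$$

and two scalar blocks, both equal to $\theta^2-\sum_i\psi_i$. Here $X_0$ is the value at $(x,\phi,\psi)=0$, and $\mathcal N$ is the range of the linear map $D$. Let $Z_0$ be $\operatorname{Diag}(0,\theta^2)$ on each block in (11), and zero on the scalar blocks. Again $n\le4M$.

A matrix of $\mathcal N$ supported on the range of $X_0$ has $\phi=0$, $\psi=0$ and $a(x)=0$, so it vanishes. A matrix supported on the range of $Z_0$ and orthogonal to every $D(0,\phi,\psi)$ also vanishes. By (a), the program is regular.

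*Inner instances.* Apply (b) with $R=50M^2$ and $\eta=\theta^2/(8M^2)$. As in (6), we have $\|a(x)\|\le2M$ and $\|Hx\|\le1-1/(2M)$. By (4), each of the following is at most 1:

- the sum of the $(2,2)$ entries of the blocks of $X$ of size two;
- the sum of the $(1,1)$ entries of the blocks of $Z$ of size two;
- the sum $\omega\ge0$ of the two scalar blocks of $Z$.

Apply (3) to the coordinate directions of $\phi$ and $\psi$. The $(2,2)$ entry of a block of $Z$ is then within $\eta$ of $\theta^2$ for the first kind in (11), and within $\eta$ of $\theta^2+\omega$ for the second kind. These entries lie in $(0,3]$, so every block of $X$ of size two is singular.

None of these blocks of $X$ is zero. For the first kind, the $(1,1)$ entry plus $1/\theta$ times the $(1,2)$ entry is at least $1-2\eta/\theta>0$. For the second kind, the $(1,1)$ entry is at least $1-\eta$. Strict complementarity thus holds on all blocks of size two.

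Let $\Psi$ be the sum of the $(2,2)$ entries of the blocks of $X$ of the second kind. Since those blocks are singular,

$$0\le\Psi\le\frac{(\theta\|Hx\|+\eta)^2}{1-\eta}\le\theta^2\Big(1-\frac1{4M}\Big).$$

By (2), each scalar block of $X$ is within $M\eta$ of $\theta^2-\Psi$, so it lies in $(0,2]$. Hence $u$ is strictly complementary. The same estimates give $\operatorname{tr}X\le11M^2$, $\operatorname{tr}Z\le8M$ and $\|y\|\le21M$, so $\|u\|<R$. We conclude that

$$\rho\ge\frac{\theta^2}{40000M^6}. \tag{12}$$

*Outer instances.* Take $\bar x$ as in Lemma 4(ii), so that $\|H\bar x\|=1$, and put $\tau_i=\theta(H\bar x)_i$. Define $X$ and $Z^\mu$ on blocks of the first kind by (7), with $\delta=\theta^2$. On blocks of the second kind, let them be

$$\begin{bmatrix}1&\tau_i\\ \tau_i&\tau_i^2\end{bmatrix}\qquad\text{and}\qquad2\theta^2\begin{bmatrix}\tau_i^2&-\tau_i\\-\tau_i&1\end{bmatrix}.$$

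Let the scalar blocks of $X$ be zero, and those of $Z^\mu$ be $\mu\theta^2$ and $(1-\mu)\theta^2$. Then $X\in X_0+\mathcal N$, each pair is complementary, and

$$(Z^\mu-Z_0)\bullet D(x,\phi,\psi)=-\theta^2\sum_j(t_j^2+2\theta t_j)a_j(x)-4\theta^4(H\bar x)^THx .$$

For $x\neq0$ we have $x/\|a(x)\|\in P$, so $\|Hx\|\le M\|a(x)\|$. By (c), a change of $C$ of Frobenius norm at most $7M^3\theta^4$ makes the dual solution nonunique. Hence

$$\rho\le7M^3\theta^4 . \tag{13}$$

The proof is completed as in Theorem 2, using (12), (13) and $\theta=M^{-\kappa}$. □

### 3.2. Linear programs

For LP the restriction of $L$ to $\mathcal F$ is a square system, and the gap in (1) closes. Cheung and Cucker [4] characterized the corresponding distance in terms of the optimal basis. We include the short argument in our notation.

**Theorem 4.** *Every normalized LP satisfies $\nu/2\le\rho\le\sqrt{n+4}\,\nu$. The least exponent of an estimator for LP is 1, and a polynomial estimator attains it.*

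*Proof.* Let $\epsilon=\|\Delta d\|<\nu/2$, and let $L'$ belong to $d+\Delta d$. Then $\|L'v\|\ge(\nu-\epsilon)|v|$ on $\mathcal F$. Since $\dim\mathcal F=m+n$, the map $L'$ takes $\mathcal F$ bijectively onto $\mathbb R^m\times\mathcal B$.

Solve $L'(u_0+v)=(b+\Delta b,C+\Delta C)$ for $v\in\mathcal F$. Then $\|L'v\|\le\epsilon$, so $|v|\le\epsilon/(\nu-\epsilon)<1$. Thus $u_0+v$ is a strictly complementary, nondegenerate solution. The upper bound is part of (1). No exponent below 1 is possible, because $\rho$ can tend to zero with $n$ fixed. □

## 4. Concluding remarks

The hardness results do not depend on the exact meaning of a permissible perturbation. For inner instances, regularity survives all changes of $\mathbf A$, $b$ and $C$ up to the larger radius. For outer instances, even uniqueness fails after a much smaller change of $C$ alone. Corollary 1(i) therefore holds for the radius of any property that follows from regularity and implies uniqueness. One such property is strong regularity of the optimality conditions, which Chan and Sun [3] showed to be equivalent to primal and dual nondegeneracy.

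The exponents refer to the normalization of Section 1. Supplying an exact solution only strengthens the lower bounds. For the upper bounds it is a mild requirement. Inequality (1) holds for real data, and any complementary triple $u$ near $u_0$ exactly solves the program with $(b,C)$ replaced by $Lu$. The radius of that program differs from $\rho(d)$ by at most $\sqrt2\|u-u_0\|$.

Our comparison with [14] concerns worst-case exponents, and on a particular program one should use the larger of the two radii. Within their radius, Nayakkankuppam and Overton also obtain a linear error bound and quadratic convergence of Newton's method. We do not claim these on the ball given by Theorem 1.

Later work has developed their analysis in other directions. Ding and Udell [5, 6] give error and sensitivity bounds under strict complementarity, and verify regularity for important families of programs. Mohammad-Nezhad and Terlaky [13] study the intervals on which the ranks of the solution are constant along a line of objectives. We know of no earlier result on how well $\rho$ can be approximated beyond LP.

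The nearest complexity results concern Renegar's distance to ill-posedness [16], which measures the loss of feasibility. Freund and Vera [7] showed that it is hard to compute in certain norms, but can be estimated efficiently within a constant factor in suitably chosen ones. The radius $\rho$ behaves differently: its inapproximability survives any change of norm with polynomial distortion.

Finally, [14] closes by observing that its condition number cannot be evaluated without first solving the program. Once the solution is available, evaluating that number is a matter of linear algebra. Unless P = NP, the solution does not suffice to approximate $1/\rho$ in polynomial time, even within an exponential factor.

## Appendices

### A. Auxiliary results

For symmetric $T$, write $T=T_+-T_-$ for the decomposition into positive and negative parts. The maps $T\mapsto T_\pm$ preserve $\mathcal B$ and are nonexpansive in the Frobenius norm, since $T_\pm$ is the projection of $\pm T$ on the positive semidefinite cone.

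**Lemma 5.** *Let $X,Z\in\mathcal B$ satisfy $0\preceq X,Z\preceq I$ and $X\bullet Z\le\eta^2$. Let $z$ be zero, or a unit vector supported in one block, with $z^T(X+Z)z\le\eta^2$. Then there is a complementary pair $X',Z'\in\mathcal B$ with $X'z=Z'z=0$ and $\|X'-X\|_F,\|Z'-Z\|_F\le5\eta$.*

*Proof.* Let $T=X-Z$ and $E=X-T_+=Z-T_-$. Then

$$\|E\|_F^2=(X-T_+)\bullet(Z-T_-)\le X\bullet Z\le\eta^2 .$$

Let $T'=(I-zz^T)T(I-zz^T)$. Since $\|Xz\|,\|Zz\|\le\eta$, we have $\|T'-T\|_F\le2\|Tz\|\le4\eta$. Take $X'=T'_+$ and $Z'=T'_-$. □

The next lemma adapts the two-sided backward error construction of Kahan, Parlett and Jiang [10].

**Lemma 6.** *Let $u$ be complementary, $\xi=\|(X,1)\|$ and $\zeta=\|(y,1)\|$. Suppose*

$$\|\mathbf AX-b\|\le\eta\xi,\qquad\|\mathbf A^Ty+Z-C\|_F\le\eta\zeta,\qquad|C\bullet X-b^Ty|\le\eta(\xi+\zeta).$$

*Then $u$ solves some $d'$ with $\|d'-d\|\le6\eta$.*

*Proof.* Identify $\mathcal B$ isometrically with a space of column vectors. Put $r=\mathbf AX-b$, $S=\mathbf A^Ty+Z-C$ and $\gamma=S\bullet X-r^Ty=b^Ty-C\bullet X$. Define

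$$\bar x=(X,-1),\qquad\bar y=(y,-1),\qquad f=\Big(-r,\ \frac{\gamma\xi}{\xi+\zeta}\Big),\qquad g=\Big(-S,\ -\frac{\gamma\zeta}{\xi+\zeta}\Big).$$

Then $\bar y^Tf=\bar x^Tg$, $\|f\|\le\sqrt2\eta\xi$ and $\|g\|\le\sqrt2\eta\zeta$. Define $\Delta d$ by

$$\begin{bmatrix}\Delta\mathbf A&\Delta b\\ \Delta C^T&*\end{bmatrix}=\frac{f\bar x^T}{\xi^2}+\frac{\bar yg^T}{\zeta^2}\Big(I-\frac{\bar x\bar x^T}{\xi^2}\Big).$$

This matrix has Frobenius norm at most $3\eta$. It maps $\bar x$ to $f$, and its transpose maps $\bar y$ to $g$. Hence $\Delta\mathbf AX-\Delta b=-r$ and $\Delta\mathbf A^Ty-\Delta C=-S$, as required. □

The last lemma is a form of Renegar's bound on the size of solutions [16].

**Lemma 7.** *If $d$ is regular, then $\max(\|X_0\|_F,\|y_0\|)\le2\|d\|^2/\rho(d)^2$.*

*Proof.* Regular data admit no nonzero $X\succeq0$ with $\mathbf AX=0$ and $C\bullet X\le0$. They also admit no nonzero $y$ with $\mathbf A^Ty\preceq0$ and $b^Ty\ge0$. Either would produce a ray of solutions.

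Let $\tau=C\bullet X_0=b^Ty_0$. If $X_0\ne0$, it becomes a matrix of the first kind after a rank one change of $\mathbf A$ of norm $\|b\|/\|X_0\|_F$ and a change of $C$ of Frobenius norm $\tau_+/\|X_0\|_F$. Arguing likewise for $y_0$ gives

$$\rho\|X_0\|_F\le\|b\|+\tau_+,\qquad\rho\|y_0\|\le\|C\|_F+\tau_- .$$

One of $\tau_\pm$ vanishes, and the corresponding inequality gives $|\tau|\le\|b\|\|C\|_F/\rho$. Substitute this and use $\rho\le\|d\|$. □

### B. Hardness of containment

*Proof of Lemma 3(i).* It is NP-complete to decide whether a graph with $N$ vertices and $e$ edges has a cut of size at least $K$, where $1\le K\le e$ [8]. Choose a rational $\gamma>0$ with $K-\frac23\le\gamma^{-2}\le K-\frac13$. Let $P=[-1,1]^N$, and let $Hx$ have the entry $\gamma(x_i-x_j)/2$ for each edge $ij$.

By convexity, $\max_P\|Hx\|^2$ is $\gamma^2$ times the size of a maximum cut. It is at least $1+1/(3K)$ if the required cut exists, and at most $1-1/(3K)$ otherwise. The value $M=10(N+e)$ meets Definition 4. □

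*Proof of Lemma 3(ii).* We use the device of Pardalos and Vavasis [15] and Matsui [12], which places binary vectors on a parabola. Take a 3SAT formula in $K$ variables, with three literals in each clause and no repeated clauses. For $x=(p,q)\in\mathbb R^K\times\mathbb R^K$, put

$$s_i=\sum_{j\le i}3^jp_j,\qquad\bar s_i=\sum_{j\le i}3^j,\qquad s=s_K,\qquad t=\sum_{i=1}^K(2\cdot3^iq_i+9^ip_i),$$

with $s_0=\bar s_0=0$. Let $Q$ be the polytope defined by

$$0\le p_i\le1,\qquad0\le q_i\le\bar s_{i-1}+2,\qquad q_i\ge s_{i-1}-\bar s_{i-1}(1-p_i),$$

and by requiring that the literals ($p_i$ or $1-p_i$) of each clause sum to at least 1.

A convex combination of the two lower bounds on $q_i$ gives $q_i-p_is_{i-1}\ge-\bar s_{i-1}p_i(1-p_i)$. Since $2\bar s_{i-1}=3^i-3$, on $Q$ we have

$$f:=t-s^2=\sum_i\big(2\cdot3^i(q_i-p_is_{i-1})+9^ip_i(1-p_i)\big)\ \ge\ \sum_i3^{i+1}p_i(1-p_i).$$

A satisfying assignment $p$, with $q_i=p_is_{i-1}$, gives a point of $Q$ with $f=0$. If the formula is unsatisfiable, rounding $p$ at any point of $Q$ violates a clause. One literal of that clause has a value in $[1/3,1/2]$, so $f\ge2$ throughout $Q$.

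The point $x^0$ with $p_i=1/2$ and $q_i=\bar s_{i-1}+1$ satisfies each inequality of $Q$ with slack at least $1/2$. Denote values at this point by a superscript 0, and note that $f^0\ge9/4$. Choose a rational $\tau>0$ with $\frac12\le f^0-\tau^2\le\frac32$, and define $G$ by

$$I-G=\begin{bmatrix}1&(s-s^0)/\tau\\ (s-s^0)/\tau&1+\big(t-t^0-2s^0(s-s^0)\big)/\tau^2\end{bmatrix}.$$

Then $G$ is linear in $x-x^0$, and $\tau^2\det(I-G)=f-(f^0-\tau^2)$. This quantity is at least $1/2$ throughout $Q$ if the formula is unsatisfiable. It is at most $-1/2$ somewhere on $Q$ if the formula is satisfiable.

Let $P=Q-x^0$, and obtain $a$ by dividing each inequality by its slack at $x^0$. The numbers $\ell$ and $\tau$, and the entries of $a$ and $G$ on $P$, are all $2^{O(K)}$ in magnitude. Also $\lambda_{\max}(I-G)\ge1$, so the determinant bounds give

$$\lambda_{\min}(I-G)\ge2^{-O(K)}\ \text{ on }P,\qquad\text{or}\qquad\lambda_{\min}(I-G)\le-2^{-O(K)}\ \text{ somewhere on }P,$$

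in the two cases respectively. Thus $M=2^{cK}$ meets Definition 4 for a suitable absolute integer $c$. □
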